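\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dcat}{dcat}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Nonuniqueness in Global Hybrid Stabilization on Compact Manifolds:\\ A Sharp Topological Lower Bound}
\author{Claude}
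\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the topological obstruction to global stabilization survives under hybrid feedback as nonuniqueness of solutions, and we quantify it. Consider a hybrid inclusion that satisfies the hybrid basic conditions and uniformly globally asymptotically stabilizes a point of a compact connected configuration manifold $\M$. Suppose that it can be initialized continuously over $\M$ and that its jumps do not move the configuration. Then, whatever the plant and the controller memory, some initial condition generates $\dcat(\M)+1$ motions that separate pairwise by a distance depending only on $\M$. Here, $\dcat$ is the distributional Lusternik--Schnirelmann category. On closed manifolds and with unconstrained inputs, the bound is attained for every bracket-generating driftless system and every fully actuated mechanical system, by finitely many smooth feedbacks and a clock. For these plants, the least possible number of motions is thus two on $\mathrm{SO}(3)$, and $n+1$ on the $n$-torus and on $\mathbb{CP}^n$. We also bound from below the dimension of the sets of configurations at which several motions start.
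\end{abstract}

\section{Introduction}

This paper concerns the number of solutions that a globally stabilizing hybrid feedback on a manifold is forced to have. The basin of an asymptotically stable equilibrium of a smooth vector field is contractible, so smooth feedback cannot globally stabilize a point of a closed manifold~\cite{Sontag,BB}. The obstruction persists for well-posed differential inclusions~\cite{MT}. Hybrid feedback nevertheless achieves global and robust stabilization~\cite{MST,PGT,Sanfelice}, which raises the question of what has become of the obstruction.

\subsection{On Obstructions and Nonuniqueness}

Jirwankar, Ochoa, and Sanfelice~\cite{JOS} carry the hybrid inclusions of~\cite{GST} over to intrinsic manifolds. One of their reasons for preferring inclusions to hybrifolds~\cite{Simic} and semiflow models~\cite{KGK} is that inclusions allow several solutions from one initial condition. They also prove that, under the hybrid basic conditions, the set of solutions is closed under graphical limits.

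These two features are related. Wherever a closed loop decides between alternatives, closedness forces it to retain all of them. In the attitude example of~\cite{JOS}, a state on the hysteresis threshold may either flow or jump. An arm with $n$ revolute joints, each with its own hysteresis, has a state from which $2^n$ different motions start. One may hope that a better controller, perhaps with a large memory, needs only two motions, or even one. We show that the topology of the configuration space sets a limit that no controller can pass, and that this limit is reached for two broad classes of plants.

\subsection{Existing Measures of Discontinuity}

The closest earlier result is due to Farber~\cite{Farber}. He considers open-loop motion planners made of finitely many continuous rules and shows that the least possible number of rules whose domains accumulate at one point is the topological complexity. For a fixed target, the same argument gives $\cat(\M)+1$, where $\cat$ is the normalized Lusternik--Schnirelmann category. This counts rules rather than motions, and a general hybrid inclusion has no rules to count. The two counts also differ: on $\mathrm{SO}(3)$, four rules are needed, whereas two motions suffice. Baryshnikov~\cite{Bar} bounds the homology of the discontinuity set of a stabilizing feedback, but not the number of alternatives that meet there.

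The invariant that appears below is the distributional category $\dcat$ of Dranishnikov and Jauhari~\cite{DJ}. Knudsen and Weinberger~\cite{KW} independently introduced the closely related analog category. Both are defined through probability measures on paths, and were motivated by systems that split into pieces or plan at random.

\subsection{Contributions}

We call the configuration along a solution, as a function of ordinary time, its \emph{motion}. Our results are the following.

\begin{enumerate}[label=\arabic*),leftmargin=*]
\item We characterize the distributional category of a compact polyhedron without measures, through compact families of paths and through triangulations (Proposition~\ref{prop:cut}).

\item We prove an obstruction theorem for hybrid systems that satisfy the basic conditions, uniformly globally asymptotically stabilize a point of a compact connected $\M$, preserve the configuration at jumps, and can be initialized continuously over $\M$. Some initial condition has $\dcat(\M)+1$ motions, separated by a distance that does not depend on the system (Theorem~\ref{thm:lower}). The rational cohomology of $\M$ bounds the dimension of the branching sets from below (Theorem~\ref{thm:size}).

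\item We show that $\dcat(\M)+1$ is the exact minimum for two classes of plants with unconstrained inputs on closed manifolds (Theorem~\ref{thm:upper}). The first consists of the control-affine systems with bracket-generating input fields and a smooth periodic local stabilizer, and includes all bracket-generating driftless systems. The second consists of the fully actuated mechanical systems. Finitely many modes and a clock attain the minimum number of motions. With continuous memory, the same minimum is attained for the number of solutions. Some assumption on the plant is necessary (Example~\ref{ex:drift}).

\item We follow two examples throughout, an arm with $n$ revolute joints and a rigid body (Examples~\ref{ex:1}, \ref{ex:2}, and~\ref{ex:3}).
\end{enumerate}

\emph{Relation with previous work:} We take the modeling framework and the closedness theorem from~\cite{JOS,GST}, and the values of $\dcat$ from~\cite{DJ,KW,JO}. Section~\ref{sec:cut} uses standard nerve and carrier arguments, and Theorem~\ref{thm:size} adapts the cup-length argument of~\cite{DJ}. The controller relies on Phillips' theorem on submersions~\cite{Phillips}, on Coron's periodic stabilizers~\cite{Coron}, and on the classical approximation of Lie brackets by oscillating inputs; see~\cite{Liu}. To our knowledge, distributional category has not been related to feedback stabilization before.

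\emph{Organization:} Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:motions} defines stabilizers and their motions. Section~\ref{sec:cut} characterizes $\dcat$. The obstruction is proved in Section~\ref{sec:lower}, and the optimal controllers are built in Section~\ref{sec:upper}. The Appendix proves an approximation lemma.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The configuration space $\M$ is a compact connected polyhedron of dimension $n\geq1$, with a compatible distance $d$ and a target $x^*\in\M$. This includes compact connected $C^1$-manifolds, with or without boundary~\cite{Munkres}. A manifold is \emph{closed} if it is compact and has no boundary, and \emph{smooth} means $C^\infty$. A subset of $\M$ is \emph{contractible in $\M$} if its inclusion is homotopic to the constant map $x^*$. Simplices are closed, and $\lambda_v$ denotes the barycentric coordinate of a vertex $v$. We write $\Pi$ for the space of continuous paths $\gamma:[0,1]\to\M$ with $\gamma(1)=x^*$, endowed with the uniform distance $d_\infty$.

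\subsection{Geometric hybrid systems}

Following~\cite{JOS}, a geometric hybrid system $\HH=(C,F,D,G,\X)$ on a possibly disconnected $C^1$-manifold $\X$ is given by
\[
\dot\zeta\in F(\zeta)\quad \zeta\in C,\qquad\quad \zeta^+\in G(\zeta)\quad \zeta\in D .
\]
Its solutions $\phi$ are parametrized by ordinary time $t$ and a jump counter $j$. The system satisfies the \emph{basic conditions} if $C$ and $D$ are closed, $F$ and $G$ are nonempty-valued, outer semicontinuous, and locally precompact on $C$ and $D$, respectively, and $F$ has convex values on $C$. We use the following consequence; see~\cite[Lem.~II.3, Thm.~IV.6]{JOS}, and~\cite[Ch.~6]{GST} for the Euclidean case.

\begin{lemma}[Closedness]
\label{lem:closed}
Under the basic conditions, each sequence of solutions with ranges in a common compact set has a subsequence that converges graphically to a solution.
\end{lemma}

As in~\cite[Sec.~V-A]{JOS}, a nonempty compact set $\A\subset\X$ is \emph{uniformly globally asymptotically stable} (UGAS) if all maximal solutions are complete and the following hold:
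\begin{enumerate}[label=(\roman*),leftmargin=*]
\item each neighborhood of $\A$ contains the ranges of all solutions from some neighborhood of $\A$;
\item the solutions from a compact set remain in a compact set;
\item for each compact set $K$ and each neighborhood $W$ of $\A$, there is $s\geq0$ such that all solutions from $K$ satisfy $\phi(t,j)\in W$ whenever $t+j\geq s$.
\end{enumerate}

\subsection{Distributional category}

For a metric space $S$, let $\B_N(S)$ be the space of probability measures on $S$ supported on at most $N$ points. It carries the L\'evy--Prokhorov distance, which metrizes weak convergence when $S$ is separable.

\begin{definition}[Distributional category~\cite{DJ}]
An \emph{$N$-distributed contraction} of $L\subset\M$ is a continuous map $L\ni x\mapsto\mu_x\in\B_N(\Pi)$ such that every path in the support of $\mu_x$ starts at $x$. The least $N$ for which $\M$ has one is $\dcat(\M)+1$.
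\end{definition}

The number $\dcat(\M)$ is a homotopy invariant. It lies between the rational cup-length and $\cat(\M)$, and it vanishes only when $\M$ is contractible~\cite{DJ}. Table~\ref{tab} lists known values. The last row is from~\cite{KW}, see also~\cite{JO}, and the others are from~\cite[Sec.~6]{DJ}.

\begin{table}[h]
\centering
\caption{Known values of the two categories}
\label{tab}
\begin{tabular}{lcc}
\hline
$\M$ & $\dcat(\M)+1$ & $\cat(\M)+1$\\
\hline
$\mathrm{SO}(3)$ & $2$ & $4$\\
$\mathbb{RP}^k$ & $2$ & $k+1$\\
$\mathbb{CP}^k$ & $k+1$ & $k+1$\\
product of $k$ spheres & $k+1$ & $k+1$\\
closed aspherical $k$-manifold & $k+1$ & $k+1$\\
\hline
\end{tabular}
\end{table}

\section{Hybrid Stabilizers and Their Motions}
\label{sec:motions}

The next definition describes a closed loop without separating the plant from the controller.

\begin{definition}[Stabilizer]
\label{def:stab}
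A \emph{stabilizer} of $x^*$ is a geometric hybrid system $\HH$ with $G(D)\subset C\cup D$, together with a continuous \emph{configuration map} $h:C\cup D\to\M$, such that
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $\HH$ satisfies the basic conditions;
\item $h(\zeta')=h(\zeta)$ for each $\zeta\in D$ and each $\zeta'\in G(\zeta)$;
\item some compact set $\A\subset h^{-1}(x^*)$ is UGAS for $\HH$.
\end{enumerate}
An \emph{initialization} is a continuous map $\iota:\M\to C\cup D$ with $h\circ\iota=\mathrm{id}_{\M}$.
\end{definition}

The standard case is a plant $\dot\xi=f(\xi,u)$ on $\PP=\M$ or $\PP=\mathrm T\M$, with $h$ the projection to $\M$. A \emph{hybrid controller} for it has a state $z$ in a nonempty closed subset $Z$ of a manifold. The closed loop has $C\cup D=\PP\times Z$, and $\xi$ follows the plant during flows and is unchanged at jumps. Each $z_0\in Z$ then gives an initialization, which places the plant at $x$, with zero velocity if $\PP=\mathrm T\M$, and the controller at $z_0$. The state $z$ may contain logic variables, timers, observer states, and stored samples. Definition~\ref{def:stab} also allows jumps of the velocity and Zeno solutions.

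\begin{definition}[Motion]
The \emph{motion} of a maximal solution $\phi$ of a stabilizer is the map $y_\phi:[0,\infty]\to\M$ given by $y_\phi(t)=h(\phi(t,j))$ if $(t,j)\in\dom\phi$ for some $j$, and by $y_\phi(t)=x^*$ otherwise.
\end{definition}

By (S2), the motion is well defined. By (S3), $h(\phi(t,j))\to x^*$ as $t+j\to\infty$. Hence, $y_\phi$ is continuous and equals $x^*$ for all $t\geq\sup_t\dom\phi$. We fix an increasing homeomorphism from $[0,\infty]$ to $[0,1]$ and regard motions as elements of $\Pi$. Different motions come from different solutions. Solutions that differ only in the internal variables of the controller have the same motion.

\begin{example}[Arm and rigid body]
\label{ex:1}
An arm with $n$ revolute joints has $\M=\mathbb T^n$. If each joint is run by its own hysteresis controller, then, from a state at which all joints are on their thresholds, each joint may turn either way. This gives $2^n$ motions. A rigid body has $\M=\mathrm{SO}(3)$. The quaternion controller of~\cite{MST}, recalled in~\cite[Ex.~III.5]{JOS}, has two solutions from each state on its threshold.
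\end{example}

\section{Distributional Category Without Measures}
\label{sec:cut}

A hybrid inclusion assigns no weights to its solutions, so we first remove the weights from the definition of $\dcat$.

Fix an embedding of $\M$ in a Euclidean space and a retraction $r$ onto $\M$ of its open $\rho$-neighborhood, for some $\rho>0$. Choose $\delta>0$ such that
\begin{equation}
\label{eq:delta}
d(x,x')<\delta\ \Longrightarrow\ |x-x'|<\rho/n .
\end{equation}
This choice involves only $(\M,d)$. We call a family of paths in $\Pi$ \emph{separated} if their pairwise distances are at least $\delta$.

\begin{definition}[Cut]
Let $T$ be a triangulation of a compact subpolyhedron $L\subset\M$, and let $E$ be a set of edges of $T$. The \emph{clusters} of a simplex $\sigma$ are the connected components of the graph formed by the vertices of $\sigma$ and the edges of $\sigma$ that belong to $E$. The \emph{core} $Y$ is the union of the simplices that have a single cluster. The pair $(T,E)$ is an \emph{$N$-cut} if each simplex has at most $N$ clusters and $Y$ is contractible in $\M$.
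\end{definition}

\begin{proposition}
\label{prop:cut}
For a compact subpolyhedron $L\subset\M$ and $N\geq1$, the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $L$ has an $N$-distributed contraction;
\item some compact set $\Y\subset\Pi$ contains at least one and at most $N$ paths from each point of $L$;
\item some compact set $\Y\subset\Pi$ contains a path from each point of $L$, but does not contain $N+1$ separated paths from any one point of $L$;
\item each triangulation of $L$ has an iterated barycentric subdivision that carries an $N$-cut.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). Let
\[
\Y\coloneqq\{\gamma\in\Pi:\gamma(0)\in L,\ \mu_{\gamma(0)}(\{\gamma\})\geq1/N\}.
\]
It contains between one and $N$ paths from each point of $L$. To prove compactness, let $\gamma_i\in\Y$ start at $x_i$, and assume that $x_i\to x$. By the definition of the L\'evy--Prokhorov distance, there are $\varepsilon_i\to0$ such that $\mu_x$ gives mass at least $1/N-\varepsilon_i$ to the ball of radius $\varepsilon_i$ about $\gamma_i$. For large $i$, this ball contains exactly one atom of $\mu_x$. Along a subsequence, it is the same atom $\gamma$. Then, $\gamma_i\to\gamma$ and $\mu_x(\{\gamma\})\geq1/N$, so $\gamma\in\Y$.

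(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). For each vertex $v$ of a subdivision, choose $\gamma_v\in\Y$ starting at $v$. Put an edge $vw$ in $E$ if $d_\infty(\gamma_v,\gamma_w)<\delta$. Vertices taken from distinct clusters of a simplex have separated paths. If arbitrarily fine subdivisions had a simplex with more than $N$ clusters, compactness of $\Y$ would give $N+1$ separated paths in $\Y$ from one point of $L$. We may therefore fix a subdivision whose simplices have at most $N$ clusters and Euclidean diameter less than $\rho$.

In a simplex with a single cluster, any two vertices $v,w$ are joined by at most $n$ edges of $E$. By~\eqref{eq:delta}, $|\gamma_v(s)-\gamma_w(s)|<\rho$ for all $s$. Consequently,
\[
(p,s)\mapsto r\Big(\sum_v\lambda_v(p)\gamma_v(s)\Big)
\]
is defined and continuous on $Y\times[0,1]$. It equals $x^*$ at $s=1$. At $s=0$, it is homotopic to the inclusion of $Y$, by applying $r$ to the segment from $p$ to $\sum_v\lambda_v(p)v$. Thus, $Y$ is contractible in $\M$.

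(d)$\Rightarrow$(a). Take an $N$-cut. For each simplex $\sigma$, let $Y_\sigma\subset Y\cap\sigma$ be the union of the faces spanned by its clusters. If $\sigma'$ is a face of $\sigma$, then $Y_{\sigma'}\subset Y_\sigma$. The set $Y_\sigma$ is a disjoint union of at most $N$ simplices, so it deformation retracts onto at most $N$ points. Pushing measures forward deforms $\B_N(Y_\sigma)$ onto the set of \emph{all} probability measures on these points, which is convex. Hence, $\B_N(Y_\sigma)$ is contractible.

Assign to each vertex its Dirac measure. Extending over the simplices in order of dimension yields a continuous map $\nu:L\to\B_N(Y)$ with $\nu(\sigma)\subset\B_N(Y_\sigma)$ for each $\sigma$. For $(x,p)$ in the compact set $\bigcup_\sigma\sigma\times Y_\sigma$, let $\Lambda(x,p)\in\Pi$ run linearly in barycentric coordinates from $x$ to $p$, and then follow a fixed contraction of $Y$. The map $\Lambda$ is continuous. The push-forward $\mu_x$ of $\nu(x)$ by $\Lambda(x,\cdot)$ is therefore an $N$-distributed contraction of $L$.
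\end{proof}

\section{Obstruction Theorem for Geometric Hybrid Dynamical Systems}
\label{sec:lower}

\subsection{The Number of Motions}

To apply Proposition~\ref{prop:cut}, we need compactness of the motions over the whole time axis.

\begin{lemma}
\label{lem:compact}
For a stabilizer and a compact set $K\subset C\cup D$, the motions of the maximal solutions from $K$ form a compact subset of $\Pi$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be maximal solutions from $K$. By (S3), their ranges lie in a common compact set. By Lemma~\ref{lem:closed}, we may assume that they converge graphically to a solution $\phi$. As the ranges are precompact, the following holds along any subsequence:
\begin{itemize}
\item[$(*)$] if $(t_i,j)\in\dom\phi_i$ and $t_i\to t<\infty$, then $(t,j)\in\dom\phi$ and $\phi_i(t_i,j)\to\phi(t,j)$.
\end{itemize}
In particular, $\phi(0,0)\in K$. For each $s\geq0$, every $\dom\phi_i$ contains a point with $s\leq t+j\leq s+1$, and so does $\dom\phi$ by $(*)$. Thus, $\phi$ is complete, and hence maximal.

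To prove that $y_{\phi_i}\to y_\phi$ uniformly, it suffices to take any subsequence and any $t_i\to t$ in $[0,\infty]$, and to find a further subsequence along which $y_{\phi_i}(t_i)\to y_\phi(t)$. If $t<\infty$ and some $j$ satisfies $(t_i,j)\in\dom\phi_i$ for infinitely many $i$, this follows from $(*)$.

Otherwise, for each $i$, either $y_{\phi_i}(t_i)=x^*$ by definition or $(t_i,j_i)\in\dom\phi_i$ for some $j_i$, and $t_i+j_i\to\infty$ along the latter indices. Uniform attractivity gives $y_{\phi_i}(t_i)\to x^*$. Suppose that $(t',j')\in\dom\phi$ for some $t'>t$. Graphical convergence gives $(t_i',j')\in\dom\phi_i$ with $t_i'\to t'$. Then, for large $i$, $(t_i,j_i)\in\dom\phi_i$ with $j_i\leq j'$, which is the case already treated. Hence, $t\geq\sup_t\dom\phi$ and $y_\phi(t)=x^*$.
\end{proof}

\begin{theorem}[Obstruction theorem]
\label{thm:lower}
Let $\M$ be a compact connected polyhedron, and let $\delta$ be as in~\eqref{eq:delta}. For each stabilizer of $x^*$ and each initialization $\iota$, there exist $x\in\M$ and $\dcat(\M)+1$ maximal solutions from $\iota(x)$ such that any two of them, $\phi$ and $\phi'$, satisfy
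\[
d(y_\phi(t),y_{\phi'}(t))\geq\delta\quad\text{for some }t\geq0 .
\]
\end{theorem}

\begin{proof}
Let $\Y$ be the set of motions from $\iota(\M)$. It is compact by Lemma~\ref{lem:compact}. Since $h\circ\iota=\mathrm{id}_\M$, its elements starting at $x$ are exactly the motions from $\iota(x)$, and there is at least one. This proves the claim if $N\coloneqq\dcat(\M)$ is zero. If $N\geq1$ and the claim fails, then Proposition~\ref{prop:cut}(c) holds with $L=\M$. Thus, $\M$ has an $N$-distributed contraction, contrary to the definition of $\dcat(\M)$.
\end{proof}

In particular, a stabilizer that has an initialization and unique solutions exists only if $\M$ is contractible. Jumps and memory alone do not remove the classical obstruction.

\begin{remark}
When $\M$ is not contractible, a tie-breaking rule can restore uniqueness in a stabilizer only by violating the basic conditions. If the Krasovskii regularization of the resulting system is a stabilizer, then Theorem~\ref{thm:lower} applies to it. Solutions of the regularization describe the behavior of the original system under vanishing state perturbations; see~\cite[Ch.~4]{GST}.
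\end{remark}

\subsection{The Size of the Branching Sets}

Given a stabilizer and an initialization, let $\Sigma_k$ be the set of $x\in\M$ such that $k$ separated motions start from $\iota(x)$. It is compact by Lemma~\ref{lem:compact}. Below, cohomology is \v Cech cohomology with rational coefficients. We use two standard facts~\cite{Bredon}. A finite covering induces an injection in cohomology, and a class on $\M$ that vanishes on a locally closed subset vanishes on an open neighborhood of that subset.

\begin{theorem}
\label{thm:size}
Consider a stabilizer and an initialization. Let $k\geq1$, and let $a_1,\dots,a_k,b$ be homogeneous cohomology classes of $\M$ with $\deg a_i>0$ and $a_1\smile\dots\smile a_k\smile b\neq0$. Then, the restriction of $b$ to $\Sigma_{k+1}$ is nonzero. In particular, $\Sigma_{k+1}$ has covering dimension at least $\deg b$.
\end{theorem}

\begin{proof}
Suppose that $b$ vanishes on $\Sigma_{k+1}$, and hence on an open set $V\supset\Sigma_{k+1}$. Choose a compact subpolyhedron $L\supset\M\setminus V$ disjoint from $\Sigma_{k+1}$. By Lemma~\ref{lem:compact} and Proposition~\ref{prop:cut}, $L$ has a $k$-distributed contraction $\mu$.

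As in~\cite[Lem.~4.4]{DJ}, let $L_i$ be the set of $x\in L$ at which $\mu_x$ has exactly $i$ atoms. It is locally closed, since having at most $i$ atoms is a closed condition. Take disjoint small balls about the atoms of $\mu_x$, where $x\in L_i$. For $x'\in L_i$ near $x$, each ball contains at least one atom of $\mu_{x'}$, and hence exactly one. The pairs $(x,\gamma)$, with $x\in L_i$ and $\gamma$ an atom of $\mu_x$, therefore form an $i$-sheeted covering of $L_i$. Its projection to $\M$ is null-homotopic through $(x,\gamma,s)\mapsto\gamma(s)$. Thus, $a_i$ vanishes on $L_i$, and hence on an open set $V_i\supset L_i$. Since $V_1,\dots,V_k,V$ cover $\M$, the product $a_1\smile\dots\smile a_k\smile b$ is zero, a contradiction.
\end{proof}

\begin{example}[Arm and rigid body, revisited]
\label{ex:2}
For the arm, every hybrid controller that yields a stabilizer has $n+1$ separated motions from some initial condition. This holds for any dynamics, any actuation, and any fixed initial controller state. Applying Theorem~\ref{thm:size} to the degree-one generators of the cohomology of $\mathbb T^n$ gives $\dim\Sigma_{k+1}\geq n-k$ for $1\leq k\leq n$. For the rigid body, Theorem~\ref{thm:lower} forces two separated motions.
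\end{example}

\section{Stabilizers with the Least Nonuniqueness}
\label{sec:upper}

In this section, $\M$ is a closed connected smooth manifold, and $d$ is a Riemannian distance. We consider two classes of plants with smooth data and inputs $u\in\R^m$.

\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $\PP=\M$, $\xi^*=x^*$, and $\dot x=g_0(x)+\sum_{i=1}^m u_ig_i(x)$. The fields $g_1,\dots,g_m$ and their iterated Lie brackets span every tangent space, and some smooth time-periodic feedback makes $x^*$ a locally asymptotically stable equilibrium.
\item $\PP=\mathrm T\M$, $\xi^*=(x^*,0)$, and $\nabla_{\dot x}\dot x=g_0(x,\dot x)+\sum_{i=1}^m u_ig_i(x)$, where $\nabla$ is the Levi-Civita connection. The fields $g_1,\dots,g_m$ span every tangent space.
\end{enumerate}

The local assumption in (P1) is automatic if $g_0=0$. Indeed, every bracket-generating driftless system on $\R^n$ has a smooth periodic feedback that asymptotically stabilizes the origin~\cite{Coron}, and one can apply this in a chart and cut the feedback off. By rescaling time, we take the period to be one. In (P2), a preliminary smooth feedback cancels $g_0$, so we assume that $g_0=0$. Both plants are then forward complete under continuous inputs.

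\begin{theorem}[Exact minimum]
\label{thm:upper}
Consider a plant of class (P1) or (P2), and let $N=\dcat(\M)+1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a hybrid controller, consisting of a clock and finitely many smooth feedbacks, whose closed loop is a stabilizer of $x^*$ with at most $N$ motions from each initial condition.
\item There is a hybrid controller with finite-dimensional memory whose closed loop is a stabilizer of $x^*$ with at most $N$ maximal solutions from each initial condition.
\end{enumerate}
By Theorem~\ref{thm:lower}, no hybrid controller yields a stabilizer for which either bound holds with $N-1$ in place of $N$.
\end{theorem}

The difficulty in (a) is that, at some points, at least $\cat(\M)+1$ modes are available in the construction below. Different modes must therefore produce \emph{exactly} the same motion. We first build vector fields on $\M$ that agree on neighborhoods of their common trajectories. We then transfer them to the plant by a local procedure, which preserves this agreement.

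\subsection{Vector Fields with Common Trajectories}

We use the following form of Phillips' theorem~\cite{Phillips}. If the smooth manifold $U$ has no compact component and $V$ is a smooth manifold, then taking differentials induces a bijection from the path components of the space of submersions $U\to V$, with the $C^1$ compact-open topology, to the homotopy classes of fiberwise surjective bundle maps $\mathrm TU\to\mathrm TV$.

\begin{lemma}
\label{lem:fields}
Let $N=\dcat(\M)+1$. There is an open neighborhood $O$ of $x^*$ with the following property. For each open neighborhood $B$ of $x^*$, there exist a finite graph with vertex set $Q$, compact sets $K_q$, $q\in Q$, that cover $\M$, and smooth time-dependent vector fields $X^q$ on $[0,1]\times\M$ that vanish at $t=1$, such that
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item each trajectory of $X^q$ that is in $K_q$ at time $0$ is in $B$ at time $1$;
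\item if $q,q'$ are adjacent and $x\in K_q\cap K_{q'}$, then $X^q=X^{q'}$ on a neighborhood of the graph of the trajectory of $X^q$ from $x$;
\item for each $x\in\M$, the subgraph induced on $\{q:x\in K_q\}$ has at most $N$ components, and it is connected if $x\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth triangulation of $\M$ with $x^*$ as a vertex. By Proposition~\ref{prop:cut}, a subdivision $T$ of it carries an $N$-cut $(T,E)$, with core $Y$. Set $\epsilon\coloneqq1/(2n+2)$ and, for each vertex $v$,
\[
S_v\coloneqq\{x:\lambda_v(x)=\max_w\lambda_w(x)\}.
\]
These compact sets cover $\M$, and $\lambda_v\geq2\epsilon$ on $S_v$. Let $O\coloneqq\M\setminus\bigcup_{v\neq x^*}S_v$.

\smallskip\noindent\emph{Step 1. A vector field for each vertex.}
For vertices $v,w$, define
\[
a^v_w(x)\coloneqq\min\Big\{\epsilon,\ \max_{\pi}\min_{p\in\pi}\lambda_p(x)\Big\}.
\]
Here, $\pi$ ranges over the paths from $v$ to $w$ with edges in $E$, and $p$ over the vertices of $\pi$, including its endpoints. The one-vertex path is allowed, and the maximum is zero if there is no path. Consider the replicator equation
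\begin{equation}
\label{eq:rep}
\dot\lambda_w=\lambda_w\,(a^v_w-\bar a^v),\qquad \bar a^v\coloneqq\sum_p\lambda_pa^v_p .
\end{equation}
Its right-hand side is Lipschitz in $\lambda$ and tangent to every simplex. It thus defines a continuous vector field $W^v$ on $\M$ that leaves each simplex invariant. This field is Lipschitz on each of the finitely many simplices, and hence on $\M$.

On $O_v\coloneqq\{\lambda_v>\epsilon\}$, we have $a^v_v=\epsilon$, so that
\begin{equation}
\label{eq:mono}
\dot\lambda_v=\lambda_v\sum_w\lambda_w(\epsilon-a^v_w)\geq0 .
\end{equation}
If equality holds at $x$, then each $w$ with $\lambda_w(x)>0$ is joined to $v$ by a path in $E$ whose vertices all have positive coordinates at $x$. The smallest simplex containing $x$ then has a single cluster. Thus, $\dot\lambda_v>0$ on $O_v\setminus Y$.

If $vw\in E$, then, on $O_v\cap O_w$, adding $v$ or $w$ at the start of a path does not change its minimum truncated at $\epsilon$. Therefore,
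\begin{equation}
\label{eq:agree}
W^v=W^w\quad\text{on }O_v\cap O_w\qquad\forall\, vw\in E .
\end{equation}
By~\eqref{eq:mono} and~\eqref{eq:agree}, the trajectories of $W^v$ from $S_v\cap S_w$ remain in $\{\lambda_v\geq2\epsilon,\ \lambda_w\geq2\epsilon\}$.

\smallskip\noindent\emph{Step 2. Reaching a neighborhood of the core.}
For $\theta\in(0,\epsilon^2]$ and each simplex $\sigma\subset Y$, let
\[
U_\sigma\coloneqq\Big\{\sum_{w\notin\sigma}\lambda_w<\theta\Big\},\qquad U\coloneqq\bigcup_{\sigma\subset Y}U_\sigma .
\]
The subcomplex $Y$ is a deformation retract of one of its neighborhoods. Fix $\theta$ so small that the open set $U\supset Y$ lies in that neighborhood. Then, $U$ is contractible in $\M$.

On $U_\sigma\cap O_v$, each $w\notin\sigma$ satisfies
\[
a^v_w\leq\lambda_w<\epsilon^2<\lambda_v\epsilon\leq\bar a^v ,
\]
so $\dot\lambda_w\leq0$ by~\eqref{eq:rep}. Hence, a trajectory of $W^v$ from $S_v$ that enters $U$ stays there. On the compact set $\{\lambda_v\geq2\epsilon\}\setminus U$, the derivative~\eqref{eq:mono} has a positive lower bound. Since $\lambda_v\leq1$, there is a time $t_0>0$ at which, for each $v$, all trajectories of $W^v$ from $S_v$ are in $U$.

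We now mollify all the fields $W^v$ with the same finite atlas, partition of unity, and kernel, and keep their names. As the radius of the kernel tends to zero, the flows converge uniformly on $[0,t_0]$ by Gronwall's inequality. For a small radius, the smooth fields thus have two properties. First, the time-$t_0$ map $\Phi^v$ of $W^v$ satisfies $\Phi^v(S_v)\subset U$. Second, for $vw\in E$, the fields $W^v$ and $W^w$ agree on the open set $\{\lambda_v>3\epsilon/2,\ \lambda_w>3\epsilon/2\}$, which contains their trajectories from $S_v\cap S_w$ up to time $t_0$.

\smallskip\noindent\emph{Step 3. Moving $U$ into $B$ by local diffeomorphisms.}
A closed manifold of positive dimension is not contractible, so $U\neq\M$. As $\M$ is connected, $U$ has no compact component. By homotopy invariance of pullback bundles, a contraction of $U$ in $\M$ is covered by a homotopy of fiberwise isomorphisms $\mathrm TU\to\mathrm T\M$ that starts at the differential of the inclusion. It ends at a map with values in $\mathrm T_{x^*}\M\subset\mathrm TB$. By Phillips' theorem with $V=B$, this last map is homotopic to the differential of a submersion $U\to B$. By the same theorem with $V=\M$, that submersion is joined to the inclusion by a path of submersions $\psi_t:U\to\M$, $t\in[0,1]$.

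Let $R\coloneqq\bigcup_v\Phi^v(S_v)$, and replace $U$ by a precompact open neighborhood of $R$ in $U$. Being a submersion is a $C^1$-open condition on compact sets. We may therefore take $\psi$ smooth in $(t,x)$ and independent of $t$ near $t=0$ and $t=1$, with $\psi_0$ the inclusion and $\psi_1(U)\subset B$.

The map $(t,x)\mapsto(t,\psi_t(x))$ is a local diffeomorphism that is injective on each compact arc $[0,1]\times\{x\}$, and hence on a neighborhood of that arc. Thus, $R$ is covered by finitely many compact sets $R_i$, contained in open sets $V_i\subset U$, such that this map embeds $[0,1]\times V_i$. Choose smooth functions $\chi_i$ that have compact support in $V_i$ and equal one near $R_i$. Define
\[
Z^i(t,\psi_t(x))\coloneqq\chi_i(x)\,\partial_t\psi_t(x)\qquad\forall\, x\in V_i ,
\]
and extend $Z^i$ by zero to a smooth field on $[0,1]\times\M$. Its trajectory from $x\in R_i$ is $t\mapsto\psi_t(x)$. If $x\in R_i\cap R_{i'}$, then $Z^i=Z^{i'}$ near the graph of this trajectory.

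\smallskip\noindent\emph{Step 4. The modes.}
Let $Q$ be the set of pairs $q=(v,i)$. Two distinct pairs $(v,i)$ and $(w,i')$ are adjacent if $v=w$ or $vw\in E$. Set
\[
K_q\coloneqq\{x\in S_v:\Phi^v(x)\in R_i\}.
\]
Take a smooth function $\alpha\geq0$ with compact support in $(0,1/2)$ and integral $t_0$. Let $X^q(t,\cdot)\coloneqq\alpha(t)W^v$ for $t\leq1/2$, and $X^q(t,\cdot)\coloneqq2Z^i(2t-1,\cdot)$ for $t\geq1/2$. Steps~2 and~3 give (K1) and (K2).

For $x\in\M$, the vertices $v$ with $x\in S_v$ span a simplex. Each of them occurs in at least one pair $q$ with $x\in K_q$, and no other vertex does. The components in (K3) thus correspond to the clusters of this simplex, of which there are at most $N$. If $x\in O$, the simplex is $\{x^*\}$. This proves (K3).
\end{proof}

\subsection{The Hybrid Controller}

The next lemma, proved in the Appendix, transfers vector fields to the plant. We endow $[0,1]\times\M$ with the distance $\max\{|t-t'|,d(x,x')\}$.

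\begin{lemma}[Local emulation]
\label{lem:emul}
Consider a plant of class (P1) or (P2), finitely many smooth time-dependent vector fields $X^q$ on $[0,1]\times\M$ that vanish at $t=1$, and $\eta>0$. There are smooth feedbacks $\kappa^q:[0,1]\times\PP\to\R^m$ such that
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item solutions under $\kappa^q$ exist up to time $1$, from each initial time and state;
\item along the solution that starts from $\xi$ at time $0$, the configuration is at each time within $\eta$ of the trajectory of $X^q$ from $h(\xi)$, and, for (P2), the speed at time $1$ is less than $\eta$;
\item $\kappa^q(t,\xi)=\kappa^{q'}(t,\xi)$ whenever $X^q=X^{q'}$ on the open $\eta$-neighborhood of $(t,h(\xi))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Note that $N\geq2$, since $\M$ is not contractible.

(a) Let $\kappa^0$ be a smooth $1$-periodic feedback that locally asymptotically stabilizes $\xi^*$ and has a forward complete closed loop. For (P1), it exists by assumption. For (P2), impose $\nabla_{\dot x}\dot x=-\operatorname{grad}V(x)-\dot x$, where $V$ is smooth and has a nondegenerate minimum at $x^*$. The period map $\Theta$ has $\xi^*$ as an asymptotically stable fixed point. Let $O$ be given by Lemma~\ref{lem:fields}. A small sublevel set of a continuous local Lyapunov function for $\Theta$ is a compact neighborhood $B_0\subset h^{-1}(O)$ of $\xi^*$ such that
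\[
\Theta(B_0)\subset\inte B_0,\qquad \Theta^k\to\xi^*\ \text{uniformly on }B_0 .
\]

Choose an open neighborhood $B$ of $x^*$ and $\eta_0>0$ such that $\inte B_0$ contains each state whose configuration is within $\eta_0$ of $B$ and whose speed, for (P2), is less than $\eta_0$. Apply Lemma~\ref{lem:fields} to $B$. By compactness, there is $\eta\in(0,\eta_0)$ such that the equalities in (K2) hold on the $3\eta$-neighborhoods of all the graphs concerned. Lemma~\ref{lem:emul} then provides feedbacks $\kappa^q$, $q\in Q$.

Let $Q_0\coloneqq Q\sqcup\{0\}$. Define $\Gamma:\PP\rightrightarrows Q_0$ by requiring, for $q\in Q$, that
\begin{align*}
0\in\Gamma(\xi)&\iff\xi\in B_0,\\
q\in\Gamma(\xi)&\iff\xi\notin\inte B_0\ \text{and}\ h(\xi)\in K_q .
\end{align*}
The closed loop has state $(\xi,q,\tau)\in\PP\times Q_0\times\R$ and dynamics
\begin{equation}
\label{eq:loop}
\begin{aligned}
(\dot\xi,\dot q,\dot\tau)&=(f(\xi,\kappa^q(\tau,\xi)),0,1)&&\tau\in[0,1],\\
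(\xi^+,q^+,\tau^+)&\in\{\xi\}\times\Gamma(\xi)\times\{0\}&&\tau=1 .
\end{aligned}
\end{equation}
The map $\Gamma$ has nonempty values and a closed graph, so (S1) and (S2) hold. Maximal solutions are complete by (E1) and the choice of $\kappa^0$.

At the second jump, $\xi\in\inte B_0$. This follows from (K1) and (E2) if the first jump selects a mode in $Q$, and from $\Theta(B_0)\subset\inte B_0$ if it selects mode $0$. From then on, only mode $0$ is selected. We deduce that $\A\coloneqq\{\xi^*\}\times\{0\}\times[0,1]$ is UGAS. Solutions starting near $\A$ use only $\kappa^0$, which gives Lyapunov stability. Solutions from a compact set stay in a compact set up to the second jump, since there are finitely many modes and each is forward complete. After that jump, they follow $\kappa^0$ from $B_0$, so they stay in a compact set and converge to $\A$ uniformly.

It remains to count the motions. A solution is determined by its initial condition and the mode selected at its first jump. Let $\xi$ be the plant state at that jump, and let $u^q_\xi\in C([0,1],\R^m)$ be the input that mode $q$ generates from $\xi$ during one period. Suppose that $q,q'\in Q$ are adjacent and $h(\xi)\in K_q\cap K_{q'}$. By (E2), (E3), and the choice of $\eta$, the feedbacks $\kappa^q$ and $\kappa^{q'}$ coincide along the solution generated by $\kappa^q$. By uniqueness for smooth differential equations, the two modes generate the same solution, so $u^q_\xi=u^{q'}_\xi$.

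By (K3), the set $\{u^q_\xi:q\in\Gamma(\xi)\}$ therefore has at most $N$ elements if $\xi\notin B_0$. If $\xi\in B_0$, then $h(\xi)\in O$, and it has at most $2\leq N$ elements. Each of these inputs determines the rest of the plant trajectory. This proves (a).

(b) We replace the mode by a memory that identifies modes with equal inputs. For $q\in Q_0$, define
\[
c^q(\xi)\coloneqq\big(\|u^q_\xi-u^p_\xi\|_\infty\big)_{p\in Q_0}\in\R^{Q_0}.
\]
Each $c^q$ is continuous, and $c^q(\xi)=c^{q'}(\xi)$ if and only if $u^q_\xi=u^{q'}_\xi$. Let $Z\subset\PP\times\R^{Q_0}$ be the union of the graphs of the maps $c^q$. For $z=(\hat\xi,c^q(\hat\xi))\in Z$, set $\kappa(\tau,z)\coloneqq u^q_{\hat\xi}(\tau)$. This is well defined, and it is continuous because $Z$ is a finite union of closed sets on which it is continuous.

Modify~\eqref{eq:loop} as follows. During flows, hold $z\in Z$ constant and apply $u=\kappa(\tau,z)$. At jumps, select
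\[
z^+\in\{(\xi,c^q(\xi)):q\in\Gamma(\xi)\}.
\]
Properties (S1) and (S2) hold as before, and maximal solutions are complete since the plant is forward complete. From a given plant state at the first jump, the plant has the same trajectories as in~\eqref{eq:loop}. That jump has at most $N$ outcomes and each later jump has one, so there are at most $N$ maximal solutions from each initial condition.

Finally, let $z^*\coloneqq(\xi^*,c^0(\xi^*))$. The input $\kappa(\cdot,z^*)$ holds the plant at $\xi^*$. Before the first jump, the state depends continuously on the initial condition. After the second jump, $z=(\hat\xi,c^0(\hat\xi))$, where $\hat\xi$ is the latest sample of $\xi$, and for solutions starting near $\{(\xi^*,z^*)\}\times[0,1]$ this holds already after the first jump. Together with (a), this shows that $\{(\xi^*,z^*)\}\times[0,1]$ is UGAS.
\end{proof}

\begin{remark}
The count in (a) is stable under noise. Let the measurement of $\xi$ in~\eqref{eq:loop} have errors of size at most $\varrho$, and fix a compact set of initial conditions and a finite horizon. There are finitely many mode sequences on that horizon, and $\Gamma$ has a closed graph. By Gronwall's inequality, each sequence of perturbed trajectories with $\varrho\to0$ thus has a subsequence converging uniformly to an unperturbed one. Hence, for each $\varepsilon>0$ and all small $\varrho$, no initial condition in the set has $N+1$ perturbed motions that are pairwise $\varepsilon$ apart on that horizon.
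\end{remark}

\begin{example}[Arm and rigid body, revisited]
\label{ex:3}
For a fully actuated arm with velocity or torque inputs, the minimum is $n+1$, compared with $2^n$ for the design in Example~\ref{ex:1}. For a rigid body with three independent torques, the minimum is two. It is also two for the kinematic model with only two independent angular velocity inputs, whose fields are bracket generating on $\mathrm{SO}(3)$. In contrast, a fully actuated arm with three joints has the same number of degrees of freedom and the same value of $\cat$ as the rigid body, but it needs four motions.
\end{example}

The last example shows that Theorem~\ref{thm:upper} does not extend to all plants that can be steered to the target.

\begin{example}[Drift can force more motions]
\label{ex:drift}
Let $R\subset\mathbb S^3$ be a smoothly embedded copy of $\mathbb T^2\times[-1,1]$ with $x^*\in\inte R$. Consider $\dot x=g_0(x)+\beta(x)\sum_{i=1}^3u_ig_i(x)$, where $g_1,g_2,g_3$ form a frame, $\beta$ vanishes exactly on $\partial R$, and $g_0$ points strictly into $R$ along $\partial R$. Every state can be steered to $x^*$ and held there, but no trajectory leaves $R$. Each stabilizer obtained from a hybrid controller therefore restricts to a stabilizer with configuration space $R$. Theorem~\ref{thm:lower} gives an initial condition with $\dcat(R)+1=3$ motions, although $\dcat(\mathbb S^3)+1=2$.
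\end{example}

\section{Conclusion}

Under the hybrid basic conditions, a controller that uniformly globally asymptotically stabilizes a point of a compact configuration manifold $\M$ has an initial condition with at least $\dcat(\M)+1$ separated motions, whatever its memory. For the plants (P1) and (P2) on closed manifolds, this number is attained. The nonuniqueness that hybrid inclusions accommodate is thus necessary for robust global stabilization, and for these plants its least amount is a homotopy invariant.

Three questions remain open here: (i) whether the clock can be removed for fully actuated plants; (ii) what the minimum is for general plants with drift or with input constraints; and (iii) what it is when the target is a compact set rather than a point.

\appendices
\section{Proof of Lemma~\ref{lem:emul}}

We describe the feedback associated with one field $X=X^q$. All auxiliary choices are the same for every $q$.

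\subsection{Plants of class (P1)}

Property (E1) holds because $\M$ is compact.

\smallskip\noindent\emph{Step 1. Decomposition into brackets.}
For a word $I=(i_1,\dots,i_k)$ in $\{1,\dots,m\}$, of length $|I|=k$, and a smooth function $b$, let
\[
g_I[b]\coloneqq[g_{i_1},[g_{i_2},\dots,[g_{i_{k-1}},b\,g_{i_k}]\dots]],\qquad g_I\coloneqq g_I[1].
\]
By compactness, there is $\ell$ such that the fields $g_I$ with $|I|\leq\ell$ span every tangent space. Fix a smooth right inverse of the bundle map $(c_I)\mapsto\sum_Ic_Ig_I$. It expresses each vector field as $\sum_Ic_Ig_I$, with coefficients that depend pointwise on the field. By the Leibniz rule, $g_I[b]-b\,g_I$ is a combination of fields $g_J$ with $|J|<|I|$, whose coefficients are derivatives of $b$. Downward induction on the length gives
\begin{equation}
\label{eq:decomp}
X(t,\cdot)-g_0=\sum_{|I|\leq\ell}g_I[b_I(t,\cdot)],
\end{equation}
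where $b_I$ is smooth and $b_I(t,x)$ depends only on the germ of $X(t,\cdot)$ at $x$.

\smallskip\noindent\emph{Step 2. Commutators of flows.}
Freeze $t$. Let $\Psi_I(s)$ be the iterated group commutator, corresponding to the bracket $g_I[b_I]$, of the time-$s$ flows of $g_{i_1},\dots,g_{i_{k-1}}$ and $b_Ig_{i_k}$. It is a composition of flows of these fields for times $\pm s$, in a pattern that depends only on $I$. In charts,
\begin{equation}
\label{eq:comm}
\Psi_I(s)(x)=x+s^{|I|}g_I[b_I](x)+O(s^{|I|+1});
\end{equation}
see~\cite{MM}. The remainder is uniform in $(t,x)$ by smoothness and compactness.

\smallskip\noindent\emph{Step 3. The feedback.}
Divide $[0,1]$ into intervals of equal length $\Delta<\min\{\eta,1\}$. On each interval, freeze the functions $b_I$ at its left endpoint $t$, and compose the maps $\Psi_I(\Delta^{1/|I|})$, $|I|\leq\ell$, in a fixed order. Divide the first $\Delta^2$ time units of the interval into equal slots, one for each flow in this composition. In the slot that belongs to the flow of $b\,g_i$ for time $\pm s$, where $b=1$ or $b=b_I(t,\cdot)$, apply
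\[
u_i=\pm s\,\chi\,b(x)
\]
and set the other inputs to zero. Here, $\chi\geq0$ is a smooth function of time with integral one and compact support inside the slot. Set $u=0$ for the rest of the interval. This feedback is smooth, and it satisfies (E3) because $\Delta<\eta$.

By Gronwall's inequality, the drift changes the outcome of the slots by $O(\Delta^2)$. It then acts alone for time $\Delta-\Delta^2$. By~\eqref{eq:decomp} and~\eqref{eq:comm}, the state at the end of the interval is
\[
x+\Delta X(t,x)+O(\Delta^{1+1/\ell}),
\]
where $x$ is the state at its start. During the interval, the state stays within $O(\Delta^{1/\ell})$ of $x$. The transition maps of $X$ are uniformly Lipschitz, so summing the $1/\Delta$ local errors gives a total error of $O(\Delta^{1/\ell})$ on $[0,1]$. Thus, (E2) holds for all $q$ when $\Delta$ is small.

\subsection{Plants of class (P2)}

Let $w\coloneqq\dot x-X(t,x)$ and $k>0$. Using a fixed smooth right inverse of $u\mapsto\sum_iu_ig_i$, choose the feedback for which
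\[
\nabla_{\dot x}\dot x=\partial_tX+\nabla_{\dot x}X-k(1+|w|^2)w .
\]
It is smooth and depends only on $X$ and its first derivatives at $(t,x)$, so (E3) holds. The covariant derivative of $w$ along a solution is $-k(1+|w|^2)w$. Hence,
\[
\tfrac{d}{dt}|w|=-k(1+|w|^2)|w| .
\]
In particular, $|w|$ is nonincreasing, which gives (E1) since $\M$ is compact. The same equation yields
\[
\tfrac{d}{dt}\arctan|w|=-k|w|,\qquad
\frac{|w(t)|^2}{1+|w(t)|^2}\leq e^{-2kt}.
\]
Therefore, for every initial state,
\[
\int_0^1|w|\,dt\leq\frac{\pi}{2k},\qquad |w(1)|^2\leq\frac{1}{e^{2k}-1}.
\]
Since $\dot x=X(t,x)+w$, Gronwall's inequality shows that $x$ stays within $O(1/k)$ of the trajectory of $X$ from $x(0)$, uniformly in the initial state. Since $X(1,\cdot)=0$, the final speed is $|w(1)|$. Thus, (E2) holds for all $q$ when $k$ is large. \hfill$\blacksquare$

\end{document}
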